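# The complexity and approximability of assigning duties to work blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A staff schedule is often built by first fixing the working periods (*blocks*) of the employees, and then giving each block one duty, so that every duty has the required number of employees on every day. Caprara, Monaci and Toth left open the complexity of the second step when no sequence of duties is forbidden. We settle this question and determine, up to constant factors, how closely the requirements can be met in polynomial time.

The problem is polynomial for blocks of at most two days. It is NP-complete for blocks of exactly three days if the number of duties is unrestricted. For a feasible instance with $n_t$ block durations and $n_d$ duties, rounding a linear program leaves each duty at most $2n_t-1$ employees short, and at most $n_d(n_d-1)$ posts unfilled, on each day.

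Our main results show that both orders of magnitude are optimal. For every fixed $n_t$, with the number of duties unrestricted, it is NP-hard to keep the shortfall of each duty within $n_t/10$. For every fixed $n_d\ge3$, with the durations unrestricted, it is NP-hard to keep the daily number of unfilled posts within $n_d^2/600$. The linear program has a gap of the same quadratic order, even when all blocks share a day.

**Key words.** staff scheduling – computational complexity – additive approximation – linear programming – discrepancy

## 1. Introduction

Organizations that operate around the clock often decide separately when an employee works and what he/she does. Caprara, Monaci and Toth [5] developed this approach for an emergency call center. Their Step 1 chooses a pattern of blocks and rests for each employee, so that enough people are at work every day. Their Step 2 gives each block a duty, called its *color*, which is performed on all days of the block.

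Step 2 may fail even though the daily totals are sufficient. It is proved in [5] that it cannot fail if the workload is constant and no sequence of colors is forbidden, and that it is NP-complete if forbidden sequences are allowed. The case of a varying workload without forbidden sequences is stated there as open. When Step 2 fails, the method of [5] raises the daily totals and starts again, with no bound on the number of employees added.

Two questions therefore arise. Can Step 2 be solved efficiently? If not, how many posts must an efficient method leave unfilled? We answer both, the second up to constant factors, for given blocks and no forbidden sequences.

The problem is defined in Section 2. In Section 3 we show that it is a network flow problem for blocks of at most two days. It becomes NP-complete for blocks of three days, the duration used in [5], when the number of duties is part of the input. Section 4 gives a rounding algorithm. Sections 5 and 6 contain the main results, which show that its guarantees have the right order of magnitude. Table 1 gives a summary.

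**Table 1.** Guarantees on feasible instances.

| Restriction | Quantity | Attainable in polynomial time | NP-hard to attain |
|---|---|---|---|
| one duration, any number of duties | shortfall of a duty on a day | $1$ | $0$ |
| $n_t$ durations, any number of duties | shortfall of a duty on a day | $2n_t-1$ | $n_t/10$ |
| $n_d\ge3$ duties, any durations | total shortfall on a day | $n_d(n_d-1)$ | $n_d^2/600$ |

The constants are not optimized. The reductions of Sections 5 and 6 use very long horizons, so they concern worst-case guarantees and not instances of practical size.

Complexity results for other rostering models can be found in [16, 3, 21]. The transposed problem, in which points are colored subject to requirements on intervals, is studied in [4]. Exact NP-completeness for three duties and arbitrary durations is essentially contained in work on timetables and three-way tables [12, 14]. We reprove it in the form we need.

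Our algorithm combines known tools: the chairman assignment theorem of Tijdeman [22] (see [17] for recent work), and the digit-by-digit rounding of [18], whose multicolor forms are studied in [10, 8, 9]. Tijdeman rounds with any number of colors along one order, and Knuth [15] rounds with two colors along two orders, both with error below one. For three orders the error is unbounded [19]. Section 6 implies that, with many colors, two orders already force an error linear in the number of colors.

The lower bounds borrow adversary arguments from the online chairman and carpool problems [1, 6]. The idea of testing an edge of a vertex cover instance by two competing ways of serving a tree also appears in recent hardness proofs for bin packing [20, 11]. In Section 5 we need a tree whose depth is only linear in the shortfall. The main new tool is the construction of Section 6.3, which confines blocks to prescribed pairs of duties by means of daily requirements alone. We are not aware of earlier superconstant lower bounds for Step 2.

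## 2. The color assignment problem

We are given days $N=\{1,\dots,n\}$, a set of $n_d$ duties, and a nonnegative integer requirement $e_{qj}$ for each duty $q$ and day $j$. We are also given an explicit list $\mathcal B$ of blocks, each an interval of days, with repetitions allowed. We let $m(j)$ be the number of blocks containing day $j$, and $n_t$ the number of distinct durations. A block cut by an end of the horizon is counted with its original duration.

An *assignment* $\varphi$ gives each block one duty. Leaving a block without a duty never helps. The *shortfall* of duty $q$ on day $j$ is
$$\max\bigl\{0,\ e_{qj}-|\{B\in\mathcal B: j\in B,\ \varphi(B)=q\}|\bigr\}.$$
The *total shortfall* of a day is the sum over all duties. An assignment is *feasible* if all shortfalls are zero, and an instance is feasible if it has such an assignment. Deciding feasibility is clearly in NP. The linear relaxation is
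$$\sum_q x_{Bq}=1\quad(B\in\mathcal B),\qquad \sum_{B\ni j}x_{Bq}\ge e_{qj}\quad(\text{all }q,j),\qquad x\ge0.\tag{1}$$

In [5] all employees have the same numbers of blocks and rests of each duration. This does not restrict the families $\mathcal B$ that can occur. To see this, add an empty day at both ends, and extend the horizon to $|\mathcal B|$ stretches of this length, with no requirements after the first. Take the cyclic pattern that has the $i$th block in the $i$th stretch. Its shifts by whole stretches have the same blocks and rests, and together they show exactly $\mathcal B$ in the first stretch.

With two duties, (1) reads $e_{1j}\le\sum_{B\ni j}x_{B1}\le m(j)-e_{2j}$, with $0\le x_{B1}\le1$. Interval matrices are totally unimodular, so this case is polynomial. If both $n_d$ and the longest duration are fixed, the problem is polynomial by dynamic programming over the days. The state records how many running blocks have each color and each last day.

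## 3. Exact assignment of short blocks

### 3.1. Blocks of at most two days

**Proposition 1.** *If all blocks last at most two days, feasibility can be decided by one network flow computation.*

*Proof.* Let $s_j$ be the number of blocks $\{j,j+1\}$, with $s_0=s_n=0$, and let $o_j$ be the number of blocks $\{j\}$. Let $y_{qj}$ and $w_{qj}$ count those of color $q$, with $y_{q0}=y_{qn}=0$. Let $v_{qj}$ be the surplus of duty $q$ on day $j$. Consider the following system in nonnegative integers:
$$y_{q,j-1}+y_{qj}+w_{qj}-v_{qj}=e_{qj},\qquad -\sum_q w_{qj}=-o_j,\qquad \sum_q v_{qj}=m(j)-\sum_q e_{qj}.$$
Every feasible assignment satisfies it. Conversely, the equations of day $j$ sum to $\sum_q(y_{q,j-1}+y_{qj})=s_{j-1}+s_j$. By induction $\sum_q y_{qj}=s_j$, so every solution defines a feasible assignment.

Multiply all equations of day $j$ by $(-1)^j$. Each variable then has exactly one coefficient $+1$ and one coefficient $-1$. The matrix is thus the incidence matrix of a directed graph. ∎

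### 3.2. Blocks of three or more days

**Proposition 2.** *For every fixed $k\ge3$, with the number of duties part of the input, feasibility is strongly NP-complete even if all blocks last exactly $k$ days and all requirements are at most 2.*

*Proof.* We reduce from *Numerical Matching with Target Sums*, which is strongly NP-complete [13]. We are given positive integers $a_i,b_i,c_i$ $(i=1,\dots,\nu)$ in unary, with $\sum a_i+\sum b_i=\sum c_i$. The question is whether they can be arranged in $\nu$ triples $(a,b,c)$ with $a+b=c$. Let $L$ be one more than the largest of these numbers.

There is a duty $q$ for each index triple $(i,i',i'')$ with $a_i+b_{i'}=c_{i''}$. We denote its three numbers by $a(q),b(q),c(q)$. The days form $3L$ rows of length $k$, and $(t,\rho)$ denotes day $(t-1)k+\rho$. Put
$$\beta_q(t,2)=1\ \text{ for } a(q)\le t\le2L,\qquad \beta_q(t,3)=1\ \text{ for } L+b(q)\le t<2L+c(q),$$
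and $\beta_q(j)=0$ otherwise. The requirements are $e_{qj}=\sum_{i=j-k+1}^{j}\beta_q(i)\le2$. Define $U(0)=0$ and
$$U(t,1)=|\{i:a_i\le t\}|,\quad U(t,2)=|\{i:L+b_i\le t\}|,\quad U(t,\rho)=|\{i:2L+c_i\le t\}|\quad(\rho\ge3).$$
The number of blocks starting on day $j$ is
$$s_j=\sum_q\beta_q(j)+U(j)-U(j-1).$$
It is zero in the last row, so all blocks fit in the horizon.

If $y_{qj}$ blocks of color $q$ start on day $j$, let $U_q(j)=\sum_{i\le j}(y_{qi}-\beta_q(i))$, with $U_q(j)=0$ for $j\le0$. Feasible assignments correspond to integer solutions of
$$U_q(j)\ge U_q(j-k),\tag{2}$$
$$U_q(j)\ge U_q(j-1)-\beta_q(j),\tag{3}$$
$$\sum_qU_q(j)=U(j).\tag{4}$$
These express, in order, the requirements, $y\ge0$, and the supply of blocks. If some $s_j$ is negative, then (3)–(4) have no solution, and we output a fixed infeasible instance. It remains to show that (2)–(4) have an integer solution exactly when the matching exists.

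Given a matching, put $U_q=0$ for the duties outside it. For a duty in it, let $U_q(t,\rho)$ jump from 0 to 1 in row $a(q)$ if $\rho=1$, in row $L+b(q)$ if $\rho=2$, and in row $2L+c(q)$ if $\rho\ge3$. Then (2) and (4) hold. Moreover, $U_q$ drops only on days with $\beta_q=1$, so (3) holds.

Conversely, take an integer solution. By (2), each $U_q$ is nonnegative and nondecreasing down each column. By (4), it vanishes wherever $U$ does. In the last row $U=\nu$ and $\beta_q=0$, so (3) and (4) make $U_q$ equal to a constant $u_q$ there. Similarly, (2) and (4) give $U_q(t,1)=u_q$ for $t\ge L$, and $U_q(t,2)=u_q$ for $t\ge2L$.

For $t\le L$ we have $U(t,2)=0$, so (3) gives $U_q(t,1)\le\beta_q(t,2)$. Hence $u_q\in\{0,1\}$, and $Q=\{q:u_q=1\}$ has $\nu$ elements. For $q\in Q$, let $t_\rho(q)$ be the first row with $U_q(t,\rho)=1$. We obtain three bounds:

- The inequality just derived gives $t_1(q)\ge a(q)$.
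- For $t\le2L$ we have $U(t,3)=0$, so $U_q(t,2)\le\beta_q(t,3)$. Hence $t_2(q)\ge L+b(q)$.
- Inequality (3) on day $(2L+c(q),3)$ gives $t_3(q)\le2L+c(q)$.

Therefore
$$t_1(q)+(t_2(q)-L)\ \ge\ t_3(q)-2L\qquad(q\in Q).$$
By (4), as $q$ runs through $Q$, the three terms run through the numbers $a_i$, $b_i$ and $c_i$, with their multiplicities. The two sides thus have the same sum. All the inequalities are therefore equalities, and they define a matching. ∎

## 4. Rounding the linear relaxation

We use the following theorem of Tijdeman [22]. Any sequence of rational probability vectors can be rounded in polynomial time to unit vectors, so that every coordinate of every prefix sum changes by less than one.

**Proposition 3.** *If (1) is feasible, one can find in polynomial time an assignment in which every shortfall is at most*
$$\sigma:=\min\{2n_t-1,\ n_d-1\}.$$

*Proof.* Let $x$ solve (1), and call $\sum_{B\ni j}x_{Bq}$ a *load*. We give two roundings and take the better one.

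For the first, sort the blocks of each duration by starting day and apply Tijdeman's theorem to each sequence. The blocks containing a given day are consecutive in each sequence. Each duration therefore changes a load by less than 2. Since shortfalls are integers, they are at most $2n_t-1$.

For the second, choose $L$ with $2^L>|\mathcal B|$. Round the entries of $x$ up or down to multiples of $2^{-L}$, keeping the sum of each block equal to one. Loads change by less than one. Then perform the following step for $l=L,\dots,1$.

All entries are multiples of $2^{-l}$, and each block has an even number of entries that are odd multiples. Pair the corresponding duties. For duties $a<b$, consider the blocks in which $a$ is paired with $b$. By total unimodularity, we can give them signs $\pm1$ whose sum on each day lies in $\{-1,0,1\}$. In each of these blocks, move $2^{-l}$ from $a$ to $b$ or from $b$ to $a$, according to its sign.

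After the step, all entries are nonnegative multiples of $2^{-l+1}$, and each load has changed by at most $(n_d-1)2^{-l}$. At the end $x$ is integral, and each load has changed by less than $n_d$ in total. ∎

The second rounding can also be made to give shortfall $O(\log^2n)$. A load is a signed sum of $O(\log n)$ terms, each taken over the blocks that start, or that end, in a dyadic range of days. Each signed pair affects $O(\log n)$ such terms. The Beck–Fiala theorem [2] thus provides signs that change each term by $O(2^{-l}\log n)$.

**Corollary 1.** *If (1) is feasible, the instance becomes feasible after adding any set of blocks that covers each day at least $n_d\sigma$ times.*

*Proof.* By [5, Proposition 5], a constant workload can be assigned whenever the daily totals suffice. Apply this to the new blocks, with requirement $\sigma$ for every duty, and apply Proposition 3 to the old ones. ∎

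Thus, if the continuous constraints (1) are imposed in Step 1, a reserve known in advance is enough to complete Step 2.

## 5. The case of few block durations

For one duration, Propositions 2 and 3 show that a shortfall of one is the best possible guarantee unless P = NP. We now show that the guarantee must grow linearly with the number of durations.

**Proposition 4.** *Fix $n_t\ge1$, and let the number of duties be part of the input. For instances with at most $n_t$ durations, it is NP-hard to distinguish the feasible ones from those in which every assignment has a shortfall larger than $n_t/10$.*

*Proof.* For $n_t\le9$ this follows from Proposition 2. Otherwise put $T=\lfloor n_t/2\rfloor$ and $H=2T-1$, and note that $T/4\ge n_t/10$.

Given a graph $G$ and an integer $K\ge1$, it is NP-hard to distinguish whether $G$ has a vertex cover of size at most $K$, or none of size at most $1.36K$ [7]. Give each vertex $v$ its own set $A_v$ of $100\cdot4^H$ duties.

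*The instance.* We build a forest of depth $H$. A node at depth $l$ carries a tuple $(X,Y,a,b)$, where $X$ and $Y$ are sets of $4^{H-l}$ duties and $a+b=l$. For every edge $uv$ of $G$, and all $X\subseteq A_u$ and $Y\subseteq A_v$ of size $4^H$, there is a root $(X,Y,0,0)$.

At a node of depth less than $H$, put $\mu=|X|/2$, and fix subsets $X'\subseteq X$ and $Y'\subseteq Y$ of size $\mu$. The node has one child for each tuple of the following two kinds, where $|X''|=|Y''|=\mu/2$:

- $(X'',Y'',a+1,b)$, with $X''\subseteq X'$ and $Y''\subseteq Y$;
- $(X'',Y'',a,b+1)$, with $X''\subseteq X$ and $Y''\subseteq Y'$.

The days are the leaves, in depth-first order. Each inner node contributes $\mu$ blocks spanning the leaves below it. There are also $100\cdot4^HKT$ *long* blocks spanning the whole horizon.

At a leaf $(\{q\},\{q'\},a,b)$, exactly one of $a,b$ is at least $T$. If it is $a$, duty $q$ requires $T$ employees on that day. Otherwise duty $q'$ does. There are no other requirements.

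Nodes of equal depth have equally many children, so there are at most $H+1\le n_t$ durations. For fixed $n_t$ the construction is polynomial.

*A small cover gives a feasible assignment.* Take a cover of size at most $K$, and give $T$ long blocks to each duty of each of its vertices. Consider a tree of the edge $uv$, and suppose that $v$ is in the cover. The other case is symmetric.

At each inner node, give one block to each duty in $X'$. At a leaf with $a\ge T$, duty $q$ has received a block at each of the $a$ steps that increased the first counter. At a leaf with $b\ge T$, duty $q'$ is served by long blocks. The assignment is feasible.

*Small shortfalls give a small cover.* Suppose that all shortfalls are at most $T/4$. Call a duty *poor* if it has fewer than $3T/4$ long blocks. Let $C$ be the set of vertices with fewer than $4^H$ poor duties. Counting long blocks gives
$$|C|\cdot99\cdot4^H\cdot\tfrac34T\le100\cdot4^HKT,$$
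so $|C|<1.36K$. We claim that $C$ is a cover.

If it is not, some root consists of poor duties only. We descend from this root so that no duty of the current $X\cup Y$ has received a block of a proper ancestor.

The $\mu$ blocks of the current node miss at least $\mu$ of the $2\mu$ duties in $X'\cup Y'$. They therefore miss at least $\mu/2$ duties in one of these two sets, say $X'$. They also miss at least $\mu$ duties in $Y$. Hence some child consists of missed duties only, and we move to it.

At the leaf, the required duty is poor and is served by long blocks alone. Its shortfall exceeds $T/4$, a contradiction. ∎

## 6. The case of few duties

By Proposition 3, the total shortfall of each day can be kept below $n_d^2$. We prove that this order cannot be improved. Thus many duties can be forced to be far short on the same day.

**Proposition 5.** *Fix $n_d\ge3$, and let the durations be unrestricted. Consider instances with $n_d$ duties in which (1) is feasible and all blocks contain a common day. It is NP-hard to distinguish between the following cases:*

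*(i) the instance is feasible;*

*(ii) every assignment has total shortfall larger than $n_d^2/600$ on some day.*

*Moreover, there are such instances of kind (ii) with $\log n\le n_d^{O(1)}$.*

The proof occupies Sections 6.1–6.4. We first force large errors in an auxiliary problem, in which every block must take one of two listed colors. Step 2 has no such lists, since a block may always go to the duty that is worst off. The main work is to enforce the lists without losing the error.

We may use fewer than $n_d$ duties. The others get no requirements, and recoloring the blocks assigned to them increases no shortfall.

### 6.1. Weighted instances and a basic gadget

In this section, a block $[s,s')$ *starts* on day $s$, *stops* on day $s'$, and contains days $s,\dots,s'-1$. Both $s$ and $s'$ belong to the horizon, so the last day lies in no block.

In a *weighted instance*, each block $B$ has a list of two colors and a probability vector $x_B$ supported on this list. We require that, on each day, the vectors of the starting blocks have an integral sum, and so do those of the stopping blocks. The requirements are defined by $e_{qj}=\sum_{B\ni j}x_{Bq}$. They are integers, and $x$ solves (1).

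For any assignment $\varphi$, whether or not it respects the lists, put
$$\delta(B)=\mathbf 1_{\varphi(B)}-x_B,\qquad D(j)=\sum_{B\ni j}\delta(B),$$
where $\mathbf 1_q$ is the unit vector of color $q$. The *deviation* $D(j)$ is an integer vector with zero sum. The total shortfall of day $j$ is therefore $\|D(j)\|_1/2$.

We say that $\varphi$ *matches* $x$ if it respects the lists and has the same starting and stopping sums as $x$ on every day. Such an assignment is feasible.

We reduce from *Three-Dimensional Matching* [13], with disjoint element sets $E_g$ $(g\in\mathbb Z_3)$ and a set of triples. We may assume that a fractional perfect matching $\lambda$ is given. If there is none, replace the input by the four triples $000,011,101,110$ on three sets of two elements. They admit $\lambda\equiv1/2$ but no perfect matching.

The *gadget* has color set $\mathbb Z_3$. It has one day for each triple, followed by one day for each element. For each triple $\tau$ and each $g$, a block $(\tau,g)$ starts on the day of $\tau$ and stops on the day of the element of $\tau$ in $E_g$. Its list is $\{g,g+1\}$, with weights $\lambda_\tau$ and $1-\lambda_\tau$.

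The starting sum of a triple is $(1,1,1)$. For an element of $E_g$ lying in $d$ triples, the stopping sum is $\mathbf 1_g+(d-1)\mathbf 1_{g+1}$. So the gadget is a weighted instance.

**Fact 1.** *If there is a perfect matching, some assignment of the gadget matches $x$. Otherwise every assignment has a nonzero deviation on some day.*

Given a perfect matching, color $(\tau,g)$ with $g$ if $\tau$ is in the matching, and with $g+1$ otherwise. This assignment matches $x$.

Conversely, suppose $D=0$ on all days. No day has both starts and stops, so the assignment has the prescribed starting and stopping sums. At each element of $E_g$, one block has color $g$ and the others have color $g+1$. The three blocks of a triple have distinct colors, so either each $(\tau,g)$ has color $g$ or each has color $g+1$. The triples of the first kind form a perfect matching. This proves Fact 1.

All blocks of the gadget contain the day of the last triple. Since $24^2<600$, Fact 1 proves Proposition 5 for $n_d\le24$.

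### 6.2. Amplifying the error under lists

Let $r\ge4$. We use $3r$ auxiliary colors $(g,i)$, called *labels*, with $g\in\mathbb Z_3$ and $1\le i\le r$. We call $g$ the *class* of the label.

Let $J_0$ be one day without blocks. To build $J_{d+1}$, take one gadget for every ordered triple $(i_0,i_1,i_2)$ of distinct indices, and rename its color $g$ as $(g,i_g)$. Place these gadgets one after another. Then replace every day by a copy of $J_d$, moving the starts and stops of that day to the first day of the copy.

Put $J=J_{r^4}$. This is a weighted instance in which the two labels of each list have different classes. If there is a perfect matching, using it in every gadget gives an assignment of $J$ that matches the weights.

For an assignment of $J_d$ that respects the lists, define $Z(j)\in\mathbb Z^r$ by $Z_i(j)=\sum_gD_{(g,i)}(j)$.

**Fact 2.** *Suppose that there is no perfect matching. For every assignment of $J$ that respects the lists, and every $z\in\mathbb Z^r$, some day $j$ satisfies*
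$$\|z+Z(j)\|_1\ge r(r-3)/8.$$

Suppose first that, for some $j$, no value occurs three times in $z+Z(j)$. Sort the absolute values of its entries increasingly and number them $0,\dots,r-1$. The one numbered $i$ is at least $\lfloor(i+2)/4\rfloor\ge(i-1)/4$. Summing gives the bound.

For the other case we prove the following by induction on $d$: if $z+Z(j)$ has three equal entries on every day of $J_d$, then
$$\|z+Z(j)\|_2^2\ge\|z\|_2^2+2d$$
on some day. This is clear for $d=0$.

For $d>0$, the last day has $Z=0$, so $z$ has three equal entries. Consider the outermost gadget on these three indices. By Fact 1, on one of its days it contributes a nonzero integer vector $v$ to $Z$. This vector has zero sum and is supported on the three indices. Hence
$$\|z+v\|_2^2=\|z\|_2^2+\|v\|_2^2\ge\|z\|_2^2+2.$$
Apply the induction hypothesis, with $z+v$ in place of $z$, to the copy of $J_{d-1}$ that replaces this day.

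For $d=r^4$ we obtain $\|z+Z(j)\|_1\ge\|z+Z(j)\|_2\ge r^2$. This proves Fact 2.

### 6.3. Windows and prices

From now on $n_d\ge25$ and $h=\lfloor(n_d-1)/3\rfloor$. We use duties $0,1,\dots,3h$. Each label will belong to one of the nonzero duties.

The final horizon will consist of *left windows* followed by *right windows*. Each window $w$ has an integer *price* $\alpha_q(w)$ for each duty $q$, and *carries* some labels. For a left window $w$ and a right window $w'$, we say that $(w,w')$ *admits* a set of duties if $\alpha_q(w')-\alpha_q(w)$ is zero on this set and positive outside it.

The error of order $r^2$ in Fact 2 will be shared among the windows. We therefore have to realize all lists with only $O(r^2/h^2)$ windows.

**Fact 3.** *For some $r>75$, one can choose the duties of the labels and $W\le3r^2/h^2$ windows with the following properties.*

*(a) A window carries at most one label of each duty.*

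*(b) Each label $\ell$ is carried by a designated left window $L_\ell$ and a designated right window $R_\ell$.*

*(c) Let $\ell,\ell'$ be labels of different classes. Their duties $a,b$ are distinct, and there are a left window $u$ and a right window $v$, both carrying $\ell$ and $\ell'$, such that:*

- *$(u,v)$ admits $\{a,b\}$;*
- *$(u,R_\ell)$ and $(L_\ell,v)$ admit $\{a,0\}$;*
- *$(u,R_{\ell'})$ and $(L_{\ell'},v)$ admit $\{b,0\}$.*

*Both $r$ and the largest absolute price $\Omega$ are bounded by polynomials in $h$.*

The construction rests on the polynomial $(X-a)^2(X-b)^2$. It is positive at all integers other than $a$ and $b$, and adding it changes neither values nor derivatives at $a$ and $b$.

Put $C=6(3h)^4$, which bounds the absolute values of its coefficients for $1\le a,b\le3h$. Choose a prime $p$ with $20C\le p\le40C$, and put
$$\Gamma=4p(3h)^3,\qquad\Lambda=10\Gamma,\qquad M=p^2\Lambda,\qquad r=hM.$$
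Identify the $r$ labels of class $g$ with the quadruples $(q,\xi,\eta,\pi)$, where
$$1\le q\le3h,\quad q\equiv g\pmod 3,\qquad \xi,\eta\in\mathbb Z_p,\qquad1\le\pi\le\Lambda.$$
The duty of such a label is $q$.

A *shift* is an integer vector $s=(s_0,s_1,s_2)$ with $-\Gamma<s_g\le\Lambda$ whose sum is divisible by $\Lambda+\Gamma$. Any two entries can be chosen freely in this range, and they determine the third. There are $1.21\Lambda^2$ shifts.

The ordinary windows are the pairs $(F,s)$ of an integer polynomial and a shift, of the following two kinds:

- for a left window, $F$ has degree at most three and coefficients in $[0,p-1]$;
- for a right window, $F$ is monic of degree four, with its other coefficients in $[-C,p-1+C]$.

Duty 0 has price 0 in these left windows and price 1 in these right windows. For $q\ge1$ put
$$\alpha_q(F,s)=F(q)+s_{q\bmod3}.$$
If this price lies in $[1,\Lambda]$, the window carries the label
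$$\bigl(q,\ F(q)\bmod p,\ F'(q)\bmod p,\ \alpha_q(F,s)\bigr).$$

For each label $\ell=(q,\xi,\eta,\pi)$, add windows $L_\ell$ and $R_\ell$ carrying only $\ell$. Set
$$\alpha_q(L_\ell)=\alpha_q(R_\ell)=\pi,\qquad\alpha_0(L_\ell)=1,\qquad\alpha_0(R_\ell)=0.$$
Let $\Omega$ be one more than the largest absolute price defined so far. The remaining prices are $-\Omega$ in $L_\ell$ and $\Omega$ in $R_\ell$.

Properties (a) and (b) and the polynomial bounds are immediate. Also,
$$W\le(1+1.1^4)\,p^4\cdot1.21\Lambda^2+6r\le2.99M^2+6hM\le3M^2.$$

For (c), let $\ell=(a,\xi,\eta,\pi)$ and $\ell'=(b,\xi',\eta',\pi')$. On polynomials of degree at most three over $\mathbb Z_p$, the linear map
$$P\mapsto(P(a),P'(a),P(b),P'(b))$$
is injective, because a polynomial in its kernel has two distinct double roots. It is therefore bijective. Take the preimage $P$ of $(\xi,\eta,\xi',\eta')$, written with coefficients in $[0,p-1]$.

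We have $0\le P(a),P(b)<\Gamma$ and $a\not\equiv b\pmod3$. Hence there is a shift with $s_{a\bmod3}=\pi-P(a)$ and $s_{b\bmod3}=\pi'-P(b)$. Put
$$u=(P,s),\qquad v=\bigl(P+(X-a)^2(X-b)^2,\ s\bigr).$$
Both windows carry $\ell$ and $\ell'$. Their price difference is 1 for duty 0, and $(q-a)^2(q-b)^2$ for $q\ge1$. So $(u,v)$ admits $\{a,b\}$.

The windows $u$ and $R_\ell$ have the same prices for duties $a$ and 0, as do $L_\ell$ and $v$. All other price differences in these two pairs are positive, by the choice of $\Omega$. The same holds for $\ell'$. This proves Fact 3.

### 6.4. Removing the lists

Take $r$ from Fact 3. Let $J^*$ consist of $2W\Omega h^2$ consecutive copies of $J$, on days $1,\dots,\theta$.

The final instance $I$ has a day $(w,t)$ for each window $w$ and each $t=0,\dots,\theta$. The days of a window are consecutive and ordered by $t$, and all left windows precede all right windows.

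Consider a block $[t,t')$ of $J^*$ with weight $\gamma$ on label $\ell$ and $1-\gamma$ on label $\ell'$. Take $a,b,u,v$ from Fact 3(c), and put into $I$ the five blocks of Table 2. The list of each of them is the pair of duties admitted by its two windows. All blocks of $I$ contain the last day of the last left window.

**Table 2.** The five blocks that replace one block of $J^*$.

| Block | Starts | Stops | Weight vector |
|---|---|---|---|
| main | $(u,t)$ | $(v,t')$ | $\gamma\mathbf 1_a+(1-\gamma)\mathbf 1_b$ |
| auxiliary | $(u,t)$ | $(R_\ell,t)$ | $\gamma\mathbf 1_0+(1-\gamma)\mathbf 1_a$ |
| auxiliary | $(u,t)$ | $(R_{\ell'},t)$ | $\gamma\mathbf 1_b+(1-\gamma)\mathbf 1_0$ |
| auxiliary | $(L_\ell,t')$ | $(v,t')$ | $\gamma\mathbf 1_0+(1-\gamma)\mathbf 1_a$ |
| auxiliary | $(L_{\ell'},t')$ | $(v,t')$ | $\gamma\mathbf 1_b+(1-\gamma)\mathbf 1_0$ |

**Fact 4.** *The instance $I$ is a weighted instance. It is feasible if there is a perfect matching.*

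The three vectors starting at $(u,t)$ sum to $\mathbf 1_0+\mathbf 1_a+\mathbf 1_b$ for every $\gamma$. So do the three stopping at $(v,t')$.

Suppose that $f$ blocks of $J^*$ starting on day $t$ have $\ell$ in their lists, and that their total weight on $\ell$ is $f'$. The stopping sum at $(R_\ell,t)$ is then $f'\mathbf 1_0+(f-f')\mathbf 1_a$, which is integral. The starting sum at $(L_\ell,t)$ is determined in the same way by the blocks of $J^*$ stopping on day $t$. Hence $I$ is a weighted instance.

If there is a perfect matching, take an assignment of $J^*$ that matches its weights, and use the corresponding values $\gamma\in\{0,1\}$ in Table 2. None of the above sums changes, so we obtain a feasible assignment of $I$. This proves Fact 4.

**Fact 5.** *If there is no perfect matching, every assignment of $I$, whether or not it respects the lists, has $\|D(j)\|_1>h^2/25$ on some day.*

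Suppose that an assignment $\varphi$ has $\|D(j)\|_1\le h^2/25$ on all days. We first show that few blocks violate their lists.

Let block $B$ start in window $w_B$ and stop in window $w'_B$. The vector $\alpha(w'_B)-\alpha(w_B)$ vanishes on the list of $B$ and is at least one elsewhere. Its inner product with $\delta(B)$ is thus zero if $B$ respects its list, and at least one otherwise.

Next, $D(w,\theta)-D(w,0)$ is the sum of $\delta(B)$ over the blocks starting in $w$, minus the sum over those stopping in $w$. The number of violations is therefore at most
$$\sum_B\bigl\langle\alpha(w'_B)-\alpha(w_B),\,\delta(B)\bigr\rangle=-\sum_w\bigl\langle\alpha(w),\,D(w,\theta)-D(w,0)\bigr\rangle\le\frac{2W\Omega h^2}{25}.$$
This is less than the number of copies of $J$. So there is a copy all of whose replacement blocks respect their lists.

Let this copy occupy days $t_0+1,\dots,t_1$ of $J^*$. Its blocks start and stop within this range, and no other block of $J^*$ starts or stops there. The duties of its main blocks define an assignment of $J$ that respects the lists. Let $\widehat D(t)$ be the deviation of this assignment.

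For a label $\ell$ with duty $q$, let $K_\ell$ be the set of windows carrying it, and put
$$S_\ell(t)=\sum_{w\in K_\ell}D_q(w,t).$$
We claim that
$$S_\ell(t)=S_\ell(t_0)+\widehat D_\ell(t)\qquad(t_0<t\le t_1).\tag{5}$$

A block $B$ contributes $\delta_q(B)$ to $S_\ell(t)-S_\ell(t_0)$ if it starts on a day $(w,t'')$ with $w\in K_\ell$ and $t_0<t''\le t$. It contributes $-\delta_q(B)$ if it stops on such a day. Only replacement blocks of the chosen copy are involved.

For these blocks, $\delta_q(B)=0$ unless $q$ is in the list of $B$. If $q$ is in the list, the two windows of $B$ carry the same label of duty $q$. By Fact 3(a), either both or neither belong to $K_\ell$.

An auxiliary block starts and stops at the same position in its two windows, so its contributions cancel. A main block contributes $\delta_q(B)$ exactly when the original block of $J$ has $\ell$ in its list and contains day $t$. These contributions sum to $\widehat D_\ell(t)$, which proves (5).

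Now put $z_i=\sum_gS_{(g,i)}(t_0)$, which is an integer, and $Z_i(t)=\sum_g\widehat D_{(g,i)}(t)$. By (5) and Fact 3(a), every day $t$ of the copy satisfies
$$\|z+Z(t)\|_1\le\sum_\ell|S_\ell(t)|\le\sum_w\|D(w,t)\|_1\le\frac{Wh^2}{25}\le\frac{3r^2}{25}.$$
As $r>75$, this is less than $r(r-3)/8$, contrary to Fact 2. This proves Fact 5.

*Proof of Proposition 5.* The case $n_d\le24$ was settled in Section 6.1. For $n_d\ge25$ we have $h\ge(n_d-3)/3\ge22n_d/75$.

By Fact 4, relaxation (1) is feasible for $I$, and $I$ itself is feasible if there is a perfect matching. If there is none, Fact 5 gives, for every assignment, a day with total shortfall larger than $h^2/50\ge n_d^2/600$.

If the gadget has $n_0$ days, then $J$ has at most $(r^3n_0)^{r^4}$ days. Since $r$, $W$ and $\Omega$ depend only on $n_d$, the reduction is polynomial for fixed $n_d$. These three numbers are also polynomially bounded in $n_d$. Applying the construction to the four triples of Section 6.1 therefore gives an instance of kind (ii) with $\log n\le n_d^{O(1)}$. ∎

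### 6.5. Consequences for the decomposition and for rounding

The following statements need no complexity assumption.

**Corollary 2.** *For every $n_d\ge3$ there is an instance, with unrestricted durations, for which (1) is feasible, but which remains infeasible after adding any set of at most $n_d^2/600$ employees, whatever their patterns.*

*Proof.* Take an instance of kind (ii). An added employee fills at most one post on each day. ∎

Hence the quadratic reserve of Corollary 1 has the right order as a function of $n_d$.

In an instance of kind (ii), some duty is always short by more than $n_d/600$. Together with the remark after Proposition 3, this also bounds the gap of (1) in terms of the horizon. Among instances with at most $n$ days for which (1) is feasible, the largest unavoidable shortfall lies between $(\log n)^{\varepsilon}$ and $O(\log^2n)$, for some absolute $\varepsilon>0$ and all large $n$.

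Finally, the theorems of Tijdeman and Knuth have no common extension with bounded error.

**Corollary 3.** *For every $c\ge3$ there are probability vectors in $\mathbb R^c$ and two orders on them with the following property. Every rounding to unit vectors changes some prefix sum, in one of the two orders, by more than $c^2/300$ in the $\ell_1$ norm, and hence by more than $c/300$ in some coordinate.*

*Proof.* Take the weighted instance of kind (ii) constructed above for $n_d=c$. Order its vectors $x_B$ by increasing start, and by decreasing stop. Since all blocks share a day, the blocks containing any given day form a prefix of one of the two orders. The $\ell_1$ error of this prefix is twice the total shortfall of that day. ∎
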